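# Does Long Horizon Reinforcement Learning Need More Rounds Than Short Horizon Reinforcement Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Online Trajectory Synthesis algorithm of Wang, Du, Yang and Kakade evaluates a class of policies while executing only members of that class. In a tabular MDP with $S$ states, $A$ actions and horizon $H$, it collects data in $O(SA\log H)$ rounds, one for each doubling of a visit count. We determine how far this number can be reduced. With $N$ episodes per round, for $N$ between a fixed polynomial and $2^{\sqrt S}$ and $H$ at least a fixed power of $N$, the optimal number of rounds is

$$\Theta\left(\min\left\{\frac{SA\log H}{\log N},\ \frac{S^3A}{\log N}+S^2A\log^*H\right\}\right).$$

The doubling argument is therefore optimal, up to the factor $\log N$, until $H=2^{S^2}$. Beyond that point it can be greatly improved, but it cannot be made horizon-free. The same formula governs ordinary policy optimization when the available actions depend on the time step. The proof has two ingredients: (i) a lock that uses the clock to count to $2^{\Omega(S)}$ with $S$ states, and (ii) an inequality for martingales with few values, which shows that no lock does better.

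## 1 Introduction

Jiang and Agarwal (2018) asked whether episodic reinforcement learning (RL) becomes polynomially harder with the horizon when the total reward is at most one. Wang, Du, Yang and Kakade (2020) showed that it does not. They construct a finite set containing a near-optimal policy for every MDP, and evaluate its members by replaying stored transitions. When the stored data are insufficient, their simulator returns to the environment. Each return doubles a visit quantile of some state-action pair, so there are $O(SA\log H)$ rounds of data collection.

Later work removed $H$ from the sample complexity altogether (Li, Wang and Yang, 2021; Zhang, Ji and Du, 2022; Zhou et al., 2026). These algorithms explore with specially chosen stationary policies. The original simulator needs no such freedom, since it executes only the policies it was asked to evaluate.

This matters when only approved policies may be deployed, or when actions are available on a known schedule. In the latter case the theorem of Wang et al. holds with the same proof: one builds their net from policies that are optimal subject to the schedule. The later results do not cover either case, which leaves the following question.

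<p align="center"><i>Is the doubling argument an artifact of the analysis, or are its rounds necessary?</i></p>

We answer it up to constant factors.

**Theorem 1.1 (Informal version of Theorem 4.1).** *Suppose the learner must stay within a given policy class, or must respect step-dependent action sets, and may run $N$ episodes per round. If $H\le 2^{S^2}$, then $\Theta(SA\log H/\log N)$ rounds are necessary and sufficient. For larger $H$, the answer is $\Theta(S^3A/\log N+S^2A\log^*H)$.*

The lower bound also applies to the number of episodes. Thus the horizon-free theorems fail once a known schedule restricts the actions, although the transitions and rewards remain time-homogeneous. The number of episodes required can even exceed the number $S^2A$ of unknown parameters by a factor of nearly $S$.

In the other direction, we evaluate any class $\Pi$ with $\mathrm{poly}(S,A,1/\varepsilon)\log^*H$ episodes. The original simulator uses $\mathrm{poly}(S,A,1/\varepsilon)\log^2H\,\log|\Pi|$.

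## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Logarithms are to base two, and $\log^*x$ is the number of applications of $\log$ needed to bring $x$ to at most $1$. Asymptotic notation hides only absolute constants.

An MDP has $S$ states, $A$ actions, an initial distribution and a horizon $H$. Its transition and reward distributions do not depend on the step. Under every policy, the rewards satisfy $r_h\ge0$ and $\sum_hr_h\le1$ almost surely. A *Markov policy* is a sequence of $H$ maps from states to actions. The expected total reward of $\pi$ is $V^\pi$.

In each *round*, the learner uses all previous data to choose at most $N$ policies, with repetition, and observes one independent episode of each. We study two problems, both with success probability $0.9$.

**Class evaluation.** The learner is given a set $\Pi$ of Markov policies and may execute only its members. It must estimate $V^\pi$ within $\varepsilon$ for all $\pi\in\Pi$ simultaneously.

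**Scheduled control.** The learner is given nonempty action sets $\mathcal A_h(s)$. A policy, possibly randomized and history-dependent, is *feasible* if it always plays from these sets. The learner may execute only feasible policies, and must output a feasible policy within $\varepsilon$ of the best feasible value.

Some optimal feasible policy is Markov. Scheduled control therefore reduces to class evaluation at accuracy $\varepsilon/2$, with $\Pi$ the set of feasible Markov policies.

## 3 Related Work

For unrestricted exploration, Zhang, Ji and Du (2021) obtained sample complexity $SA/\varepsilon^2+S^2A/\varepsilon$ up to logarithmic factors, including factors of $\log H$. Li et al. (2021) evaluate all policies with $(SA)^{O(S)}/\varepsilon^5$ episodes by enumerating stationary exploration policies. Zhang et al. (2022) gave a polynomial horizon-free bound for control, which Zhou et al. (2026) improved to $\widetilde O(SA/\varepsilon^2+S^8A^3/\varepsilon)$. Chen (2026) separates the regret from that of contextual bandits by storing a context in the remaining time. That separation requires $S$ to grow.

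Our algorithm borrows from Zhang et al. (2022) the division into known and unknown transitions and the use of multiplicatively accurate estimates. Their stability lemma concerns stationary policies. Zhou et al. (2026) bound a total deviation similar to that in our Lemma 5.6, using monotonicity of the optimal values in time. Neither property is available here.

Learning by executing only given policies is known as policy advice (Azar, Lazaric and Brunskill, 2013) or mediator feedback (Metelli et al., 2021). Round complexity has been studied in models with new unknown parameters at every step, where about $H$ rounds are needed (Huang et al., 2022; Barnea, Levy and Mansour, 2026). In our model the number of unknowns does not grow with $H$.

Our tools are related to the *coin problem*. Cover (1969) used long runs of heads to test a bias with time-varying finite memory. Brody and Verbin (2010) and Steinberger (2013) showed that programs of width $w$ and length $T$ cannot detect a bias much below $(\log T)^{-O(w)}$. Braverman, Garg and Zamir (2021) study the width needed for polynomially small biases, using recursive amplification in the style of Valiant (1984). These bounds are stated in terms of the program's length. We need bounds in terms of the expected number of flips, which can be far smaller.

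## 4 Main Result and Technical Overview

Define

$$\Lambda=\min\left\{\frac{SA\log H}{\log N},\ \frac{S^3A}{\log N}+S^2A\log^*H\right\}.$$

**Theorem 4.1.** *There is an absolute integer constant $C$ with the following property. Let $0<\varepsilon\le1/4$, $N\ge(SA/\varepsilon)^C$ and $H\ge N^C$.*

1. *Class evaluation and scheduled control can be solved in $O(\Lambda)$ rounds.*
2. *If also $A\ge4$ and $N\le2^{\sqrt S}$, both problems require $\Omega(\Lambda)$ rounds in the worst case. This holds even with known rewards and a known initial state.*

The proof of part 1 uses $H$ only as an upper bound on the episode length. It therefore covers shorter horizons, with $N^C$ in place of $H$. A fully adaptive learner that uses $K$ episodes is a learner with $K$ rounds, so part 2 gives the following.

**Corollary 4.2.** *Let $A\ge4$, $(4SA)^C\le2^{\sqrt S}$ and $H\ge(4SA)^{C^2}$. At accuracy $1/4$, the number of episodes needed for scheduled control is*

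$$\Omega\left(\min\left\{\frac{SA\log H}{\log(SA)},\ \frac{S^3A}{\log(SA)}+S^2A\log^*H\right\}\right).$$

### 4.1 Technical Overview

**A Lock Made of Digits.** The schedule asks the learner to guess digits of the transition probabilities, one at a time. It verifies each guess by sampling, and a wrong guess forfeits the episode. The samples that verify one digit are too few to reveal the next, so each round gains only one digit. Each state-action pair has up to $\Theta(S)$ outcomes at widely separated probabilities, and each outcome carries its own digits.

**Counting with the Clock.** To pack digits tightly, we must test a bias at precision $1/a$ with little more than $a^2$ samples. An ordinary counter would need about $a$ states. We use $O(\log a)$ states by letting the time step store the return addresses of a recursion. This accommodates $\Theta(S/\log N)$ digits per outcome. Once the states run out, each further digit costs an exponentiation of the horizon.

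**Trusting a Model Beyond Its Data.** A doubling argument trusts a transition seen $n$ times for about $n$ further uses. We show that once $n\ge2^{\Theta(S)}$, a Markov policy can use it about $\exp(n^{\Theta(1/S)})$ times before the estimation error affects its value. Visit counts can then grow by exponentiation. The reason is that the value martingale of a Markov policy takes few values at each step.

## 5 The Proof

Sections 5.1–5.3 prove the lower bound for scheduled control at accuracy $1/2$. Sections 5.4 and 5.5 prove the upper bound for class evaluation. The reduction in Section 2 gives the remaining claims.

By taking $C$ large, we may assume that $N$ exceeds any given absolute constant. In the lower bound the same is true of $S$.

### 5.1 Programs Inside an MDP

Let $n_*=\lfloor S/10\rfloor$. A *row* is an element of $[n_*]\times[A-3]$. Each row has an unknown distribution on the outcomes $\{0,\dots,n_*\}$.

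A *program* of width $w$ and length $T$ has $T+1$ layers of at most $w$ nodes. A token starts at a fixed node and advances one layer at a time. Every nonfinal node has two successors, which may coincide, and chooses between them by one of three instructions:

- toss a fair coin;
- draw from a specified row and check for a specified outcome;
- ask the learner.

Final nodes accept or reject. The learner sees the token and every outcome drawn.

**Lemma 5.1.** *Suppose $w\le S/10$ and $S^4T\le H$. There are an MDP with $S$ states and $A$ actions, and a schedule, such that every feasible episode executes the program. Its reward is $1$ if the program accepts and $0$ otherwise. Only the row distributions are unknown, and they are sampled only when the token executes a draw.*

*Proof.* Arrange the following sites on a cycle: two banks of $w$ sites, sites named $0,\dots,n_*$, a coin site and a prize site. Each site has a *parked* state and a *moving* state. Add an absorbing state $\bot$, and pad to $S$ states.

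Three actions respectively stay in place, switch between parked and moving, and advance a moving token by one site. The remaining actions are $\mathsf{draw}_b$ for $b\in[A-3]$. They act on parked states as follows.

- At site $i\in[n_*]$, the token jumps to the parked site named by a sample from row $(i,b)$.
- At the coin site, it jumps to parked site $0$ or $1$ uniformly.
- At the prize site, it receives reward $1$ and enters $\bot$.

All other transitions are self-loops, and all other rewards are zero. The total reward is thus at most one under every policy.

Singleton action sets can transport a token between two given parked sites in $O(S)$ steps, while a token parked anywhere else stays put. To execute a layer, identify its nodes with one bank and the next layer's nodes with the other. Give each node its own time slot. In that slot, transport its contents to the appropriate row or coin site, draw, and transport each outcome to the correct successor. For a question, allow both staying and switching for one step, and route the two results to the two successors.

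A layer takes $O(S^3)$ steps. After the last layer, transport the accepting nodes to the prize site, draw, and wait until step $H$. ∎

The next lemma is the familiar simulation of formulas by branching programs. For us, the important feature is that waiting uses no samples.

**Lemma 5.2.** *Suppose the nodes of a program of width $w$ and length $T$ may branch on the results of subprograms of width $w'$ and length $T'$. The combined procedure is a program of width $2w+w'$ and length $O(wTT')$, with no additional draws.*

*Proof.* Keep $w$ waiting nodes for the current outer layer and $w$ for the next. Serve the current nodes in consecutive time slots, using one shared set of $w'$ nodes. The slot identifies the caller, so no return address needs to be stored. ∎

### 5.2 Comparing a Coin with a Threshold

In this subsection, a flip of a coin with heads probability $\theta$ counts as one instruction.

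**Lemma 5.3.** *Let $a\ge16$ be a power of two, and let $t\in[1/4,1/2]$ be a multiple of $1/(2a)$. There are programs that decide whether $\theta>t$, with error at most $a^{-2}$ whenever $|\theta-t|\ge1/(2a)$, using either of the following:*

1. *width $3$ and length at most $a^24^{a^2}$;*
2. *for any integer $r\ge2$, width $O(\log a)$, length $r^{O(\log a)}$, and an expected number of flips at most*

$$O\left(\frac{a^{1+2^{2-r}}\log a}{|\theta-t|}\right).$$

*Proof.* Part 1 is the classical run test. Put $\ell=a^2$, flip $\lceil t^{-\ell}\rceil\le4^\ell$ blocks of $\ell$ coins, and accept if some block is all heads. If $\theta>t$, the error is at most $\exp(-(\theta/t)^\ell)\le(t/\theta)^\ell$. If $\theta<t$, it is at most $2(\theta/t)^\ell$. Both are at most $2e^{-a/2}\le a^{-2}$.

For part 2, define a sequence of coins. The *bias* of a coin is its heads probability minus its tails probability.

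Coin $0$ is an equal mixture of the given coin and a coin with heads probability $1-t$. The latter is produced in constant width by comparing $\log(2a)$ fair bits with a fixed binary string. The bias of coin $0$ is $\beta_0=\theta-t$. By symmetry, assume $\beta_0>0$.

Coin $i+1$ makes up to $r$ attempts, each consisting of two tosses of coin $i$. At the first attempt whose tosses agree, it outputs their value. If all attempts disagree, it outputs the last toss, which is then fair.

An attempt disagrees with probability $z_i=(1-\beta_i^2)/2$, so the expected number of attempts is $s_i=1+z_i+\dots+z_i^{r-1}$. Two heads are more likely than two tails by exactly $\beta_i$. If $F_i$ is the expected number of original flips used by coin $i$, then

$$\beta_{i+1}=s_i\beta_i,\qquad F_{i+1}=2s_iF_i.$$

Consequently $F_k=2^kF_0\beta_k/\beta_0\le2^k/\beta_0$.

While $\beta_i\le1/2$, we have $s_i\ge11/8$, so the squares of these biases sum to at most $1$. Also,

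$$s_i\ge\frac{2(1-2^{-r})}{1+\beta_i^2}\ge2^{1-2^{1-r}}e^{-\beta_i^2}.$$

The bias therefore exceeds $1/2$ after $(1+2^{2-r})\log a+O(1)$ levels.

From $s_i\ge1+z_i$, the error $q_i=(1-\beta_i)/2$ satisfies $3q_{i+1}\le(3q_i)^2$. Another $\log\log a+O(1)$ levels reduce it to $a^{-2}$. This gives the bound on flips. By Lemma 5.2, each level adds $O(1)$ to the width and multiplies the length by $O(r)$. ∎

### 5.3 The Lower Bound

#### 5.3.1 The Lock

Fix positive integers $n\le n_*$ and $d$. Put $D=n_*(A-3)nd$, and let $W$ be the least power of two with $W\ge(ND)^4$. We use one of two sequences of precisions.

- **Geometric:** $a_j=W^{3j}$, with test 2 of Lemma 5.3 and $r=\lceil\log(12d)\rceil$.
- **Tower:** $a_1=W^3$ and $a_{j+1}=2^{4a_j^2}$, with test 1.

In both cases $a_{j+1}\ge W^3a_j$. Set $Q=a_{d+1}^2$. For $\mathbf w\in[W]^j$, define

$$\theta(\mathbf w)=\frac14+\sum_{i\le j}\frac{w_i}{a_i}\in\left[\frac14,\frac13\right].$$

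Distinct strings of length $j$ give distinct multiples of $1/a_j$.

An *edge* $e$ consists of a row and an outcome $y\in[n]$. It has an independent uniform secret $\sigma^e\in[W]^d$ and probability

$$p_e=1-\theta(\sigma^e)^{1/Q^y}\in\left[\frac1{2Q^y},\frac2{Q^y}\right].$$

Outcome $0$ receives the remaining probability in the row, which is at least $1/2$. A *flip of $e$* draws from the row $Q^y$ times and reports heads if $y$ never appears. Its heads probability is $\theta(\sigma^e)$.

The lock has $D$ stages $(e,j)$, ordered by row, then by increasing $y$, then by increasing $j\in[d]$. Stage $(e,j)$ works as follows.

1. For $g=1,\dots,W$, ask whether $g$ is the learner's guess. Stop asking at the first positive answer.
2. For each $\mathbf w\in[W]^j$ ending in $g$, compare the coin of $e$ with both thresholds $\theta(\mathbf w)\pm1/(2a_j)$, using Lemma 5.3 with $a=a_j$.
3. Pass if the coin is found to lie between the two thresholds for some $\mathbf w$.

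A token that fails, or makes no guess, waits until the end and rejects. A token that passes every stage accepts. Giving each $g$ and $\mathbf w$ its own time slot makes the width constant, apart from the tests. The program does not depend on the secrets.

#### 5.3.2 Analysis

We compare the lock with an *ideal experiment*. In stage $(e,j)$, where $e$ has outcome $y$, it changes the row as follows. The probability of $y$ is computed from the prefix $(\sigma_1^e,\dots,\sigma_j^e)$ instead of the full secret. Outcomes greater than $y$ have probability zero, and outcome $0$ absorbs the changes.

In the ideal experiment, the draws in a stage do not depend on any later stage's digit.

**Lemma 5.4.** *Fix the secrets and a learner that runs at most $ND$ episodes. The real and ideal experiments are within total variation distance $0.01$. In the ideal experiment, with probability at least $1-ND^2/W$, every stage entered is passed exactly when its digit is guessed correctly.*

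*Proof.* Consider stage $(e,j)$ in the ideal experiment. Its coin has a heads probability $\theta$ that is a multiple of $1/a_j$. The thresholds used are distinct odd multiples of $1/(2a_j)$. Lemma 5.3 thus applies to every comparison, and some comparison errs with probability at most $2W^{j-1}a_j^{-2}\le1/W$. A union bound proves the second claim.

We next show that the expected number of flips in the stage is at most $a_{j+1}^2/W^3$. In the tower case, the number is at most $2W^{j-1}a_j^24^{a_j^2}\le a_{j+1}$, which suffices. In the geometric case, the choice of $r$ gives $a_j^{2^{2-r}}\le W$. Summing over the thresholds gives $\sum_t|\theta-t|^{-1}=O(a_j\log a_j)$. The expectation is therefore

$$O(Wa_j^2\log^2a_j)\le W^2a_j^2\le a_{j+1}^2/W^3,$$

where we used $\log a_j\le3d\log W$ and $d\le W^{1/4}$.

Truncating the secret changes $\theta$ by some $\Delta\le2W/a_{j+1}$. It changes $p_e$ by at most $4\Delta/Q^y$. The deleted outcomes have total probability at most $4/Q^{y+1}$. Bounding relative entropy by the chi-squared divergence, one draw satisfies

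$$\mathrm{KL}(\text{ideal}\,\|\,\text{real})\le\frac{32\Delta^2}{Q^y}+\frac4{Q^{y+1}}+2\left(\frac{4\Delta}{Q^y}+\frac4{Q^{y+1}}\right)^2=O\left(\frac{W^2}{a_{j+1}^2Q^y}\right).$$

A flip uses $Q^y$ draws, so a stage contributes $O(1/W)$ in expectation. By the chain rule, the total relative entropy is $O(ND^2/W)=O(N^{-3})$. Pinsker's inequality proves the first claim. ∎

**Lemma 5.5.** *For every learner with $R<D$ rounds, there are secrets for which its output is $1/2$-optimal with probability less than $0.05$.*

*Proof.* By Lemma 5.4, the policy that guesses every digit correctly has value at least $0.98$.

Run the learner's output for one episode as round $R+1$, and consider the ideal experiment. Number the stages $1,\dots,D$. Let $\mathcal E_\rho$ be the event that no episode before round $\rho$ enters stage $\rho$.

Stages before $\rho$ do not involve the $\rho$th digit, and episodes in one round do not see each other. Hence $\mathcal E_\rho$, and on that event the stage-$\rho$ guess of any given episode in round $\rho$, are independent of this digit. The probability that $\mathcal E_\rho$ holds and one of these guesses is right is at most $N/W$.

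Suppose this happens for no $\rho\le R+1$, and no comparison errs. By induction, no episode in round $\rho$ passes stage $\rho$. In particular, the final episode is rejected.

Averaged over the secrets, the real value of the output is thus at most $ND/W+ND^2/W+0.01\le0.02$. A $1/2$-optimal output has value at least $0.48$. Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1, part 2.* We choose $n$ and $d$ so that Lemma 5.1 applies.

First use the geometric sequence. Let $L=\log H/\log N$, let $c$ be a small absolute constant, and set

$$n=\min\{n_*,\lfloor cL\rfloor\},\qquad d=\min\{\lfloor cL/n\rfloor,\lfloor cS/\log N\rfloor\}.$$

Both are positive when $C$ is large. Since $D\le S^3A\le N$, we have $\log W=O(\log N)$. By Lemmas 5.2 and 5.3, the lock has width $O(d\log N)$, and its length $T$ satisfies

$$\log(S^4T)=O\big(d(n+\log r)\log N\big).$$

Either $d=1$ or $n=n_*$, so $\log r=O(n)$. For small $c$, the width is at most $S/10$ and $S^4T\le H$. The number of rounds required is therefore at least

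$$D=\Omega\left(\frac{SA\min\{\log H,S^2\}}{\log N}\right).$$

This is $\Omega(\Lambda)$ if $\log^*H<S/\log N$.

Otherwise $\log^*H\ge\sqrt S\ge\log N$. Use the tower sequence with $n=n_*$ and $d=\lfloor\frac12\log^*H\rfloor$. Then $a_1=2^{O(d)}$, the width is constant, and $S^4T\le a_{d+1}^{O(S)}\le a_{d+2}$. Since $16a_{j+1}^2\le2^{16a_j^2}$,

$$\log^*a_{d+2}\le d+\log^*d+O(1)<\log^*H.$$

Lemma 5.1 again applies, and $D=\Omega(S^2A\log^*H)=\Omega(\Lambda)$. ∎

### 5.4 Martingales with Few Values

The next lemma is the basis of the upper bound. It does not involve the length of the martingale.

**Lemma 5.6.** *Let $(M_h)$ be a finite martingale in $[0,1]$ such that each $M_h$ takes at most $k$ values. Let $I_h$ be any indicator variables with $\mathbb E\sum_hI_h\le b$, where $b\ge1$. For an absolute constant $C_0\ge1$,*

$$\mathbb E\sum_hI_h|M_{h+1}-M_h|\le\Psi(b):=\min\left\{\sqrt b,\ \left(C_0\Big(1+\frac{\log b}{k}\Big)\right)^k\right\}.$$

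*Proof.* The first bound follows from Cauchy–Schwarz and $\mathbb E\sum_h(M_{h+1}-M_h)^2\le1$. For the second, we prove a statement about measures by induction on $k$.

Let $\mathcal C$ be the set of twice continuously differentiable convex functions on $\mathbb R$ with $|\phi(0)|\le1$ and $|\phi'|\le1$. For an integer $m\ge0$, let $\mathcal C_m$ contain those with $\phi''\le2^m$. For a finite sequence $\mu=(\mu_h)$ of nonnegative measures that begins and ends with zero, define

$$\mathrm{Down}(\mu)=\sum_h\sup_{\phi\in\mathcal C}(\mu_h-\mu_{h+1})(\phi),\qquad \mathrm{Up}_m(\mu)=\sum_h\sup_{\phi\in\mathcal C_m}(\mu_{h+1}-\mu_h)(\phi).$$

We claim that if each $\mu_h$ is supported on at most $k$ points of $[0,1]$, then

$$\mathrm{Up}_m(\mu)\le K_0^k\binom{m+k}{k}\mathrm{Down}(\mu)\tag{1}$$

for an absolute constant $K_0$. The case $k=0$ is trivial.

*Step 1: centering.* Let $\mu_h$ have mass $w_h$ and mean $c_h$, with $c_h=0$ if $w_h=0$. Let $d_h$ be the $h$th term of $\mathrm{Down}(\mu)$. Testing with $\pm1$ and $\pm z$ gives

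$$w_{h+1}|c_{h+1}-c_h|\le|w_{h+1}c_{h+1}-w_hc_h|+|w_{h+1}-w_h|\le2d_h.$$

Let $\nu_h$ be $\mu_h$ translated by $-c_h$. Translating a test function by at most one and then halving it preserves both $\mathcal C$ and $\mathcal C_m$. Translating $\mu_{h+1}$ by $-c_{h+1}$ instead of $-c_h$ changes a test integral by at most $2d_h$. Hence

$$\mathrm{Down}(\nu)\le4\,\mathrm{Down}(\mu),\qquad \mathrm{Up}_m(\mu)\le2\,\mathrm{Up}_m(\nu)+2\,\mathrm{Down}(\mu).\tag{2}$$

Each $\nu_h$ has mean zero, so it has at most $k-1$ atoms on either open half-line.

*Step 2: local losses of convexity.* Fix $r,K>0$. Suppose twice continuously differentiable functions $F_h$ satisfy

$$F_h(0)=0,\qquad |F_h'|\le K,\qquad F_h''(z)\ge-(K/r)\,\mathbb I[|z|\le r].$$

Then

$$\sum_h(\nu_h-\nu_{h+1})(F_h)\le4K\,\mathrm{Down}(\nu).\tag{3}$$

Indeed, $\omega_r(z)=\sqrt{z^2+r^2}-r$ is convex and has second derivative at least $1/(3r)$ on $[-r,r]$. Thus $(F_h+3K\omega_r)/(4K)\in\mathcal C$, and the terms involving $\omega_r$ telescope to zero.

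*Step 3: splitting by distance from the mean.* Fix a smooth even function $g$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1/2,1/2]$ and to $0$ outside $(-1,1)$. Put $\chi(z)=(g(z)-g(2z))\,\mathbb I[z>0]$ and $r_i=2^{1-i}$. On $[-1,1]$,

$$1=g(2^mz)+\sum_{i=0}^m\sum_\pm\chi(\pm z/r_i).\tag{4}$$

Define measures on $[0,1]$ by

$$\rho_h^{i,\pm}(f)=\int r_i\,(\chi f)(\pm z/r_i)\,d\nu_h(z).$$

Each has at most $k-1$ atoms. For $f\in\mathcal C$, the integrand satisfies the hypotheses of (3) with $r=r_i$ and an absolute $K$. This is because $\chi f''\ge0$, while $|f|\le2$ and $|f'|\le1$ on the support of $\chi$. Therefore $\mathrm{Down}(\rho^{i,\pm})\le4K\,\mathrm{Down}(\nu)$.

Write $\phi\in\mathcal C_m$ as $\phi(0)+\phi'(0)z+\psi(z)$, and split $\psi$ using (4). The parts contribute to $\mathrm{Up}_m(\nu)$ as follows.

- The negative of the affine part lies in $\mathcal C$. These parts contribute at most $\mathrm{Down}(\nu)$.
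- For $|z|\le2^{-m}$, we have $|\psi|\le2^{-m}$, $|\psi'|\le1$ and $|\psi''|\le2^m$. Thus (3) applies to $-g(2^mz)\psi(z)$ with $r=2^{-m}$, after enlarging $K$. These parts contribute at most $4K\,\mathrm{Down}(\nu)$.
- The part indexed by $(i,\pm)$ has integral $2\rho_h^{i,\pm}(f)$, where $f(x)=\psi(\pm r_ix)/(2r_i)$ belongs to $\mathcal C_{m-i}$.

The induction hypothesis now gives

$$\mathrm{Up}_m(\nu)\le\left(1+4K+16KK_0^{k-1}\sum_{i=0}^m\binom{m-i+k-1}{k-1}\right)\mathrm{Down}(\nu).$$

The sum equals $\binom{m+k}k$. Together with (2), this proves (1) with $K_0=10+160K$.

*Step 4: returning to the martingale.* Let $\mu$ be the sequence of laws of $M_h$, with a zero measure added at each end. Jensen's inequality gives $\mathrm{Down}(\mu)\le4$.

Put $m=\lceil\log b\rceil$ and $r=2^{-m}$. For any value $x$ of $M_h$, the function $\phi=\omega_r(\cdot-x)$ lies in $\mathcal C_m$. Applying Jensen's inequality on the event $M_h\ne x$ gives

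$$\mathbb E[\phi(M_{h+1})-\phi(M_h)]\ge\mathbb E\big[\mathbb I[M_h=x]\,(|M_{h+1}-M_h|-r)_+\big].$$

Sum over $x$ and $h$, and use (1):

$$\mathbb E\sum_hI_h|M_{h+1}-M_h|\le br+4kK_0^k\binom{m+k}k.$$

Since $br\le1$ and $\binom{m+k}k\le(e(1+m/k))^k$, the lemma follows. ∎

### 5.5 The Algorithm

**Removing rewards.** Let $\eta=\varepsilon/2$. After step $h$, the learner replaces the next state by a symbol $\star$ with probability $\eta r_h$. If it does so, it discards the rest of the episode. The probability of seeing $\star$ under $\pi$ is

$$g^\pi=\mathbb E\Big[1-\prod_h(1-\eta r_h)\Big]\in[\eta V^\pi-\eta^2/2,\ \eta V^\pi].$$

It suffices to estimate every $g^\pi$ within $\varepsilon^2/4$ and divide by $\eta$.

Treat the initial state as the outcome of one extra state-action pair. There are then $X=SA+1$ pairs and $E=X(S+1)$ *edges* $e=(x,o)$, where the outcome $o$ is a state or $\star$. Let $p_e$ be the probability of $o$ at $x$. We regard the outcomes at each pair as being read in order from an infinite i.i.d. sequence. Let $T_e(m)$ be the position of the $m$th occurrence of $e$ in this sequence.

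**Levels.** Put $k=S+2$, $\alpha=\varepsilon^2/(64X)$, $B=\lfloor N^{1/4}\rfloor$ and $n_0=B^2$. With $v_j=(\log n_j)/k$ and a large absolute constant $C_1$, define

$$n_{j+1}=\begin{cases}Bn_j,&v_j<C_1\quad\text{(slow levels)},\\ \lfloor2^{k2^{v_j/8}}\rfloor,&v_j\ge C_1\quad\text{(fast levels)}.\end{cases}$$

There are $J=O(1+S/\log N)$ slow levels. At fast levels, $n_{j+1}\ge n_j^2$ and $v_{j+1}/16\ge2^{v_j/16}$. Thus at most $J+\log^*M+1$ of the $n_j$ are at most any given $M$.

Set $b_j=n_{j+1}/B^2$ for $j\ge-1$. At slow levels, $\Psi(b_j)^2\le n_j/B$. At fast levels, $\Psi(b_j)\le(2C_02^{v_j/8})^k\le n_j^{1/4}$. Consequently

$$\sum_{j\ge0}\Psi(b_j)^2/n_j\le(J+2)/B.\tag{5}$$

The level $j(e)$ of an edge is the largest $j\ge0$ for which it has been seen at least $n_j$ times. If there is none, the edge is *unknown* and $j(e)=-1$. Levels are updated only between rounds.

**Stopped runs.** Let $q$ assign an outcome distribution to each pair, and let $\lambda\in[0,1]^X$. We write $\Pr^\pi_{q,\lambda}$ for the law of the following run of $\pi$, up to the horizon. At a pair $x$:

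1. Stop with label $\mathsf{exit}$ with probability $\lambda_x$.
2. Otherwise draw an edge $e$ from $q_x$, and stop with label $\mathsf{alarm}$ with probability $1/b_{j(e)}$.
3. Otherwise stop with label $\mathsf{goal}$ if the outcome is $\star$, and continue if it is a state.

Let $\mathbf 1_x$ be the indicator vector of $x$. By adding exit coins to a run with $\lambda=0$, we see that the exit probability is nondecreasing in $\lambda$ and is at most $\sum_x\Pr^\pi_{q,\lambda_x\mathbf 1_x}[\mathsf{exit}]$. Adding these coins changes any other label's probability by at most the exit probability.

**Algorithm 1.** Repeat the following for $R=\Theta(\Lambda)$ rounds.

1. On the known edges of each pair $x$, let $\hat q_x$ be proportional to $n_{j(e)}/T_e(n_{j(e)})$. If there are none, let $\hat q_x$ be the point mass at $\star$.
2. Record the estimate $\hat g^\pi=\Pr^\pi_{\hat q,0}[\mathsf{goal}]$ for each $\pi\in\Pi$.
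3. Select $\pi_0\in\Pi$ maximizing $\Pr^\pi_{\hat q,0}[\mathsf{alarm}]$.
4. For each $x$, let $f_x(t)=\max_{\pi\in\Pi}\Pr^\pi_{\hat q,t\mathbf 1_x}[\mathsf{exit}]$. Let $t_x$ be the least $t\in[0,1]$ with $f_x(t)\ge2\alpha$, and select a maximizer $\pi_x$ at $t_x$. If no such $t$ exists, select any $\pi_x\in\Pi$.
5. Execute each selected policy $\tau=\lfloor N/(X+1)\rfloor$ times.

For each $\pi$, output the median of its recorded estimates, divided by $\eta$.

**Analysis.** Let $\mathcal G$ be the event that

$$\left|\frac{p_eT_e(m)}m-1\right|\le\frac{\alpha}{2E\Psi(b_j)}$$

for all $e$ with $p_e>0$, all $j\ge0$, and $m\in\{n_j,Bn_j\}$. The variable $p_eT_e(m)/m$ has mean $1$ and variance at most $1/m$. By Chebyshev's inequality and (5),

$$\Pr[\mathcal G^c]\le\frac{8E^3(J+2)}{\alpha^2B}\le\frac1{20}.$$

Fix a round. Let $u_x$ be the true probability of the unknown edges at $x$, and let $q_x$ be the true distribution conditioned on the known edges. If there are no known edges, put $q_x=\hat q_x$. Then $\Pr^\pi_{q,u}$ describes a real episode, with alarm coins added, that exits at its first unknown edge.

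**Lemma 5.7.** *On $\mathcal G$, for every Markov policy $\pi$, every $\lambda$ and every label $\ell$,*

$$\big|\Pr\nolimits^\pi_{q,\lambda}[\ell]-\Pr\nolimits^\pi_{\hat q,\lambda}[\ell]\big|\le\alpha.$$

*Proof.* On $\mathcal G$, we have $\hat q_x(e)\propto q_x(e)\exp(\xi_e)$ with $|\xi_e|\le\alpha/(E\Psi(b_{j(e)}))$. For $t\in[0,1]$, let $q_x^t(e)\propto q_x(e)\exp(t\xi_e)$ and $F(t)=\Pr^\pi_{q^t,\lambda}[\ell]$.

Divide each step into two ticks, one for the exit coin and one for the draw and alarm coin. Let $M_i$ be the conditional probability of $\ell$ after $i$ ticks under $q^t$. Since $\pi$ is Markov, $M_i$ is determined by the current state, or equals $0$ or $1$ after stopping. It takes at most $k$ values.

The logarithmic derivative of $q_x^t(e)$ is $\xi_e$ minus its mean under $q_x^t$. Differentiating the probability of a run therefore gives a sum of conditional covariances:

$$F'(t)=\sum_e\xi_e\,\mathbb E\sum_i\mathbb I[e\text{ is drawn at tick }i+1]\,(M_{i+1}-M_i).$$

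Each draw of $e$ raises an alarm with probability $1/b_{j(e)}$, and a run has at most one alarm. The expected number of draws of $e$ is thus at most $b_{j(e)}$. Lemma 5.6 gives $|F'(t)|\le\sum_e|\xi_e|\Psi(b_{j(e)})\le\alpha$. ∎

Call a round *surprising* if some selected policy has $\Pr^\pi_{q,u}[\mathsf{exit}\text{ or }\mathsf{alarm}]\ge\alpha$. This is determined before the round's episodes are run.

**Lemma 5.8.** *On $\mathcal G$, an unsurprising round satisfies $|\hat g^\pi-g^\pi|\le\varepsilon^2/4$ for all $\pi\in\Pi$.*

*Proof.* Suppose $f_x(u_x)\ge2\alpha$ for some $x$. Then $u_x\ge t_x$. Monotonicity and Lemma 5.7 give $\Pr^{\pi_x}_{q,u}[\mathsf{exit}]\ge\alpha$, a contradiction. Hence every $\pi\in\Pi$ satisfies

$$\Pr\nolimits^\pi_{q,u}[\mathsf{exit}]\le\sum_x(f_x(u_x)+\alpha)\le3X\alpha.$$

The probabilities of $\mathsf{alarm}$ and $\mathsf{goal}$ therefore each differ by at most $4X\alpha$ between $(q,u)$ and $(\hat q,0)$. By the choice of $\pi_0$,

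$$\Pr\nolimits^\pi_{q,u}[\mathsf{alarm}]\le\Pr\nolimits^{\pi_0}_{q,u}[\mathsf{alarm}]+8X\alpha\le9X\alpha.$$

Thus $|g^\pi-\Pr^\pi_{q,u}[\mathsf{goal}]|\le12X\alpha$, and $|\hat g^\pi-g^\pi|\le16X\alpha=\varepsilon^2/4$. ∎

Call a round *productive* if some edge's count rises from below $n_j$ to at least $Bn_j$, for some $j\ge0$.

**Lemma 5.9.** *Given the past, a surprising round is productive with probability at least $1/2$. If $R\le H^2$, then on $\mathcal G$ there are at most $C_2\Lambda$ productive rounds, for an absolute constant $C_2$.*

*Proof.* Take a selected policy that makes the round surprising. Let $Z_e$ count the occurrences of $e$ in one of its real episodes. Since $b_{-1}=1$,

$$\alpha\le\sum_e\mathbb E\min\{1,Z_e/b_{j(e)}\}.$$

Some edge $e$ has a term of at least $\alpha/E$. The sum of that variable over $\tau$ episodes has mean at least $\tau\alpha/E\ge8B^3$, and its variance is at most its mean. By Chebyshev's inequality, the sum is at least $B^3$ with probability at least $1/2$. In that case $e$ occurs at least $B^3b_{j(e)}=Bn_{j(e)+1}$ times, so the round is productive.

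The algorithm makes at most $RN(H+1)\le H^4$ draws. We count productive rounds in two ways.

First, each pair $(e,j)$ accounts for at most one productive round. Their number is at most

$$E\big(J+\log^*(H^4)+1\big)=O\big(S^3A/\log N+S^2A\log^*H\big).$$

Second, a productive round raises the number of draws at some pair from below $T_e(n_j)$ to at least $T_e(Bn_j)$. On $\mathcal G$, the ratio of these two numbers is at least $B/3$. The number of productive rounds is therefore also at most

$$X\left(1+\frac{4\log H}{\log(B/3)}\right)=O\left(\frac{SA\log H}{\log N}\right).\qquad ∎$$

*Proof of Theorem 4.1, part 1.* Take $R=\lceil8C_2\Lambda\rceil+50\le H^2$. By Lemma 5.9 and a binomial tail bound, the probability of having at least $R/2$ surprising rounds but at most $R/8$ productive rounds is at most $e^{-R/16}\le1/20$.

With probability at least $0.9$, then, $\mathcal G$ holds and more than half of the rounds are unsurprising. By Lemma 5.8, all the medians are accurate. ∎

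## 6 Discussion and Further Open Problems

The $O(SA\log H)$ rounds of Online Trajectory Synthesis reflect a real obstacle. In the generality in which that algorithm works, all but a factor $\log N$ of them are necessary until $H=2^{S^2}$. The argument becomes loose only when $S$ states no longer suffice to test the transition probabilities at the statistical rate.

**The Optimal Number of Episodes.** Our bounds match for rounds, but leave a polynomial gap in $S$, $A$ and $1/\varepsilon$ for episodes. We have not optimized the exponent $C$. Corollary 4.2 shows that the rate $SA\,\mathrm{poly}(\log H)/\varepsilon^2$ conjectured by Wang et al., if it extends to scheduled control, cannot lose its logarithmic factor.

**Unrestricted Exploration.** The lower bound needs a restriction on the executed policies. It does not apply when every policy may be run, where horizon-free algorithms exist. The optimal number of polynomial-size rounds in that model is not determined here.

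**Larger Rounds and Computation.** We do not know the full trade-off for $N>2^{\sqrt S}$. Algorithm 1 also searches over $\Pi$, as the original simulator does. It would be useful to identify the classes for which the optimal number of rounds is attainable in polynomial time.

## References

- M. G. Azar, A. Lazaric and E. Brunskill. Regret bounds for reinforcement learning with policy advice. arXiv:1305.1027, 2013.
- I. Barnea, O. Levy and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- M. Braverman, S. Garg and O. Zamir. Tight space complexity of the coin problem. FOCS, 2021.
- J. Brody and E. Verbin. The coin problem and pseudorandomness for branching programs. FOCS, 2010.
- Y. Chen. Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737, 2026.
- T. M. Cover. Hypothesis testing with finite statistics. *Annals of Mathematical Statistics*, 1969.
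- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang and T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. ICLR, 2022.
- N. Jiang and A. Agarwal. Open problem: the dependence of sample complexity lower bounds on planning horizon. COLT, 2018.
- Y. Li, R. Wang and L. F. Yang. Settling the horizon-dependence of sample complexity in reinforcement learning. arXiv:2111.00633, 2021.
- A. M. Metelli, M. Papini, P. D'Oro and M. Restelli. Policy optimization as online learning with mediator feedback. AAAI, 2021.
- J. Steinberger. The distinguishability of product distributions by read-once branching programs. CCC, 2013.
- L. G. Valiant. Short monotone formulae for the majority function. *Journal of Algorithms*, 1984.
- R. Wang, S. S. Du, L. F. Yang and S. M. Kakade. Is long horizon reinforcement learning more difficult than short horizon reinforcement learning? arXiv:2005.00527, 2020.
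- Z. Zhang, X. Ji and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. COLT, 2021.
- Z. Zhang, X. Ji and S. S. Du. Horizon-free reinforcement learning in polynomial time: the power of stationary policies. COLT, 2022.
- R. Zhou, Z. Zhang, M. Fazel and S. S. Du. Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854, 2026.
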